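\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\i}{{\rm i}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{Size-independent peak bounds for a class of\\ distributed port-Hamiltonian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
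We study Kirchhoff networks of single-conductor transmission lines with constant coefficients, positive series resistance and no shunt conductance, with voltage sources and resistive loads at the nodes. For lines whose two time constants lie in a given compact set, we determine exactly when a sup-norm estimate holds with one constant for all networks: certain explicit open intervals, one for each type of line, must have a common point. For lines of one material, the lower bound on the ratio of total resistance to characteristic impedance must exceed $\sqrt6$. This threshold increases towards $\sqrt{3+3\sqrt3}$ as the permitted spread of the ratios $L/R$ grows.
\end{abstract}

\section{Introduction}
A central aim of port-Hamiltonian (pH) modeling is to deduce properties of a large system from properties of its parts, see \cite{JZ12} for the distributed parameter theory. For estimates in the energy norm this works well. Gernandt and Hinsen \cite{GH22} describe a class of distributed pH systems with interior dissipation which is closed under Kirchhoff interconnection, and they obtain passivity and exponential stability for networks of lossy transmission lines. Exponential stability of such networks was also shown by Egger and Kugler \cite{EK18}.

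The operating limits of a network, however, concern peak values, such as the largest voltage on a line or the largest pressure in a pipe. In a large network an energy estimate says little about these values, because the energy of many lines may be focused on one of them. In this paper we determine which lines can be interconnected in any number and in any way while the peaks stay under control.

On each edge $e$ of a finite graph we consider the telegraph equations
\begin{align}
\label{eq:tele}
C_e\,\partial_tU_e=-\partial_\xi I_e,\qquad L_e\,\partial_tI_e=-\partial_\xi U_e-R_eI_e,\qquad 0<\xi<\ell_e,
\end{align}
with scalar constants $R_e,L_e,C_e>0$. Thus only the current is damped, which is the situation at the center of \cite{EK18,GH22}. The lines are coupled by Kirchhoff conditions. Some nodes carry voltage inputs $u$, and the others may carry resistive loads. With the characteristic impedance $Z_e:=\sqrt{L_e/C_e}$, the \emph{peak norm} of the state $z=(U_e,I_e)_e$ is
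\[
\|z\|_\infty:=\max_{e,\pm}\|U_e\pm Z_eI_e\|_{L^\infty(0,\ell_e)}.
\]
It dominates $|U_e|$ and $Z_e|I_e|$. We ask for an estimate
\begin{align}
\label{eq:peak}
\|z(t)\|_\infty\leq M\big(\|z(0)\|_\infty+\|u\|_{L^\infty(0,t)}\big),\qquad t\geq0,
\end{align}
where the norm of $u$ includes the maximum over all sources and where \emph{$M$ does not depend on the network}.

Up to its impedance level, a line is described by two time constants. We call
\[
k=(T,\lambda):=(RC\ell^2,\ L/R)
\]
the \emph{type} of the line and assign to it the open, possibly empty, interval
\begin{align}
\label{eq:J}
J_k:=\{\nu\in\R~|~(\nu-c_k)^2<\Delta_k\},\qquad c_k:=\frac T3-\lambda,\qquad \Delta_k:=T\Big(\frac T6-\lambda\Big).
\end{align}
Our main result is Theorem~\ref{thm:main}. For a compact set $\Kc\subset(0,\infty)^2$ of types, it states that \eqref{eq:peak} holds with one constant for all networks with types in $\Kc$ \emph{if and only if}
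\begin{align}
\label{eq:crit}
\bigcap_{k\in\Kc}J_k\neq\emptyset.
\end{align}
The size of the graph, its cycles, the node degrees, the impedance levels and the loads are unrestricted. Under \eqref{eq:crit} we also obtain exponential decay in the peak norm, with uniform constants, on the time scale of the Elmore delay \cite{Elm48}. If even the corresponding closed intervals have no common point, then there are trees without inputs on which the peak is amplified by a power of the number of lines.

On the whole real line, \eqref{eq:peak} holds with $M=1$ by the random walk representation of Kac \cite{Kac74}. This argument rests on positivity, which is lost at junctions because reflection coefficients can be negative. Positivity and related invariance properties of hyperbolic systems on networks are studied in \cite{KMN21}. For a given network of lossless lines with dissipation at nodes, exponential stability in $L^p$, including $p=\infty$, is treated in \cite{CMS16,BFLP21}. Bounds that are uniform in the size of a network are the subject of string stability \cite{SH96} and scalable input-to-state stability \cite{BK18}, where they are derived from small-gain conditions. Such conditions fail here: an unloaded junction has static gain one, and its peak-to-peak gain is in general larger than one. The ratio $R\ell/Z$ is also familiar as a design rule for when the inductance of a single line may be neglected \cite{IFN99}. We are not aware of an earlier characterization of \eqref{eq:peak} for networks of distributed lines.

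In Section~\ref{sec:line} we introduce the system class and study a single line. The interval $J_k$ arises from an expansion at frequency zero. We show that it nevertheless governs all frequencies: each nonnegative point of $J_k$ yields a multiplier, independent of the line, which makes the admittance matrix of the line diagonally dominant. Decentralized frequency domain tests of a similar kind are used for stability analysis in \cite{LV06}.

In Section~\ref{sec:network} we pass to networks. The node voltages are expanded along the paths of a random walk, and each path contributes a convolution of signed measures. For the powers of a single kernel, boundedness in the maximum norm was characterized by Thom\'ee \cite{Tho65}, see also \cite{BTW75,DSC14}. We borrow from this theory the Fourier estimates and the scaling argument for the borderline case. The additional difficulty is that our kernels change along the path and are well behaved only on average.

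Finally, in Section~\ref{sec:appl} we compute the sharp loss thresholds. We also give two lines such that each of them alone admits a size-independent bound while their combination does not.

\section{The system class and a dominance inequality}
\label{sec:line}
We consider networks with the following properties.
\begin{itemize}
\item[\rm (A1)] $\Gc=(V,E)$ is a finite graph without isolated nodes, and every edge carries \eqref{eq:tele} with constants $R_e,L_e,C_e,\ell_e>0$. Parallel edges and loops are allowed. The notation $e\sim v$ runs over the line ends at $v$, and $v_e$ is the node at the other end.
\item[\rm (A2)] At each node $v$ the adjacent line voltages have a common value $U_v$. There are a set $V_s\subseteq V$ of sources and load conductances $r_v\geq0$ such that
\[
U_v=u_v\quad (v\in V_s),\qquad r_vU_v+\sum_{e\sim v}I_{e,v}=0\quad(v\notin V_s),
\]
where $I_{e,v}$ is the current flowing from $v$ into $e$.
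\item[\rm (A3)] The types of all lines belong to a compact set $\Kc\subset(0,\infty)^2$.
\end{itemize}
The travel time and the attenuation of a line are $\tau:=\sqrt{T\lambda}$ and $\alpha:=\frac12\sqrt{T/\lambda}=R\ell/(2Z)$. The waves $w^\pm:=U\pm ZI$ satisfy
\begin{align}
\label{eq:waves}
\tau\,\partial_tw^\pm\pm\ell\,\partial_\xi w^\pm=\mp\alpha(w^+-w^-).
\end{align}
If $w_e^{\rm in}$ arrives at $v$, then the wave leaving $v$ along $e$ is $2U_v-w^{\rm in}_e$, where
\[
U_v=\Big(r_v+\sum_{e\sim v}Z_e^{-1}\Big)^{-1}\sum_{e\sim v}Z_e^{-1}w_e^{\rm in}\qquad\text{for }v\notin V_s .
\]
During a time shorter than all $\tau_e$, a characteristic meets at most one node, so integration along characteristics gives a Volterra equation. Hence bounded measurable data determine a unique solution, and its peak norm grows at most exponentially. Its boundary values exist for almost every $t$ as limits along characteristics. All solutions below are meant in this sense and may be complex. They include the classical solutions considered in \cite{GH22}.

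\begin{definition}
The set $\Kc$ is \emph{peak stable} if there exists $M$ such that \eqref{eq:peak} holds for all solutions of all networks satisfying (A1)--(A3).
\end{definition}

The constants in $\lesssim$ and $O(\cdot)$ depend only on $\Kc$. The same holds for $\eps>0$, which may decrease from one line to the next.

\begin{lemma}
\label{lem:line}
A single line with type in $\Kc$ and with sources at both ends satisfies
\[
\|z(t)\|_\infty\lesssim e^{-\eps t}\|z(0)\|_\infty+\|u\|_{L^\infty(0,t)}.
\]
\end{lemma}
\begin{proof}
We may take $\ell=\tau=1$. Let $u=0$, and extend $U$ to an odd and $I$ to an even $2$-periodic function. By \eqref{eq:waves}, the $n$th Fourier coefficient of $(w^+,w^-)$ evolves by
\[
e^{-\alpha t}\Big(\cos(\theta_nt)+\frac{\sin(\theta_nt)}{\theta_n}\begin{bmatrix}-\i\pi n&\alpha\\\alpha&\i\pi n\end{bmatrix}\Big),\qquad\theta_n^2=\pi^2n^2-\alpha^2 .
\]
For $n\ne0$ this equals $e^{-\alpha t}\diag(e^{-\i\pi nt},e^{\i\pi nt})+O(e^{-\eps t}/|n|)$. The first term is a damped translation. The second maps $L^2$ into $L^\infty$ with norm $O(e^{-\eps t})$, by the Cauchy--Schwarz inequality. The coefficient with $n=0$ decays like $e^{-2\alpha t}$, since $U$ is odd. This proves the claim for $u=0$.

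If $z(0)=0$, then integration along characteristics and Gronwall's lemma give $\|z(t)\|_\infty\le2e^{2\alpha}\|u\|_{L^\infty}$ for $t\leq1$. For larger $t$ we split $u$ into pieces of unit duration and sum a geometric series.
\end{proof}

For zero initial data, the Laplace transform of \eqref{eq:tele} gives
\begin{align}
\label{eq:twoport}
\hat I_{e,v}=g_e\big(a_e\hat U_v-b_e\hat U_{v_e}\big),\qquad g_e:=\frac1{R_e\ell_e},
\end{align}
where $a$ and $b$ depend only on the type:
\[
a(s):=\frac{\gamma\coth\gamma}{1+\lambda s},\qquad b(s):=\frac{\gamma}{(1+\lambda s)\sinh\gamma},\qquad\gamma^2:=Ts(1+\lambda s).
\]
Their expansions at $s=0$ are
\begin{align}
\label{eq:taylor}
\begin{split}
a(s)&=1+c_ks+\Big(\lambda^2-\frac{T^2}{45}\Big)s^2-\Big(\lambda^3+\frac{T^2\lambda}{45}-\frac{2T^3}{945}\Big)s^3+O(s^4),\\
\log b(s)&=-\Big(\lambda+\frac T6\Big)s+\Big(\frac{\lambda^2}2-\frac{T\lambda}6+\frac{T^2}{180}\Big)s^2-\Big(\frac{\lambda^3}3-\frac{T^2\lambda}{90}+\frac{T^3}{2835}\Big)s^3+O(s^4).
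\end{split}
\end{align}
For large $|s|$ we compare them with $a^\infty(s):=2\alpha\coth(\tau s+\alpha)$ and $b^\infty(s):=2\alpha/\sinh(\tau s+\alpha)$.

\begin{lemma}
\label{lem:ab}
For types in $\Kc$, the functions $a,b,a^\infty,b^\infty$ are analytic and uniformly bounded in $\re s\geq-\eps$. In this half-plane,
\[
\re a\gtrsim1,\qquad\re a^\infty\gtrsim1,\qquad|b|\lesssim e^{-\tau\re s},\qquad|a-a^\infty|+|b-b^\infty|\lesssim\frac1{1+|s|}.
\]
\end{lemma}
\begin{proof}
The poles of $a$ and $b$ are $-1/\lambda$ and the roots of $\gamma^2=-n^2\pi^2$, $n\ge1$. They lie uniformly to the left of the imaginary axis. The claims on $a^\infty$ and $b^\infty$ are clear. Since $\gamma^2=(\tau s+\alpha)^2-\alpha^2$, we may take $\gamma=\tau s+\alpha+O(1/|s|)$, which gives all claims for large $|s|$. Finally, the partial fraction expansion
\[
a(s)=\frac1{1+\lambda s}+\sum_{n\geq1}\frac{2}{1+\lambda s+n^2\pi^2/(Ts)}
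\]
shows that $\re a>0$ for $\re s\geq0$. For bounded $|s|$ the claims now follow by compactness.
\end{proof}

Let $\tilde J_k$ be the closed interval defined by \eqref{eq:J} with $\leq$ in place of $<$. For $\nu,\omega\geq0$ we put
\[
\zeta_\nu(\omega):=\frac{1-\i\Phi(\nu\omega)}{|1-\i\Phi(\nu\omega)|},\qquad
\Phi(y):=\begin{cases}y/(1+y^2),&0\le y\leq1,\\1/2,&y\geq1.\end{cases}
\]
The function $\Phi$ is nondecreasing and satisfies
\begin{align}
\label{eq:Phi}
0\leq y-\Phi(y)\leq\min\{y^3,y^2/2\}.
\end{align}
We can now state the main result of this section. The point is that $\zeta_\nu$ does not depend on the line.

\begin{proposition}
\label{prop:dom}
If $\nu\geq0$ and $\nu\in\tilde J_k$, then the functions $a,b$ of the type $k$ satisfy
\[
\re\big(\zeta_\nu(\omega)a(\i\omega)\big)>|b(\i\omega)|\qquad\text{for all }\omega>0.
\]
\end{proposition}
\begin{proof}
After rescaling time we have $T=1$ and $0<\lambda\leq\frac16$. We write
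\[
\delta:=\Delta_k=\tfrac16-\lambda,\qquad \varsigma:=\sqrt\delta,\qquad c:=c_k=\tfrac16+\delta,\qquad\beta:=\Phi(\nu\omega),\qquad x:=2\lambda\omega^2.
\]
At $s=\i\omega$ let $2\gamma=X+\i Y$ with $0<X<Y$. Then
\[
XY=2\omega,\qquad X^2=h-x,\qquad Y^2=h+x,\qquad\text{where }h:=\sqrt{4\omega^2+x^2}.
\]
With $D:=\cosh X-\cos Y$ we have
\begin{align}
\label{eq:abXY}
a(\i\omega)=\frac{\omega}{hD}(Y+\i X)(\sinh X-\i\sin Y),\qquad|b(\i\omega)|=\frac{\omega}{hD}\cdot2\sqrt{hD}.
\end{align}

\emph{Step 1: the case $\omega^2\geq18$.} Put $\psi:=\arctan(X/Y)-\arctan\beta$. By \eqref{eq:abXY}, the claim reads
\[
\cos\psi\sinh X+\sin\psi\sin Y>\sqrt{2D}.
\]
With $\Gamma:=\sqrt{2\cosh X}$ we have $\sqrt{2D}\leq\Gamma-\Gamma^{-1}\cos Y$. It is therefore enough to prove
\begin{align}
\label{eq:high}
\cos\psi\sinh X>\Gamma+\sqrt{\sin^2\psi+\Gamma^{-2}}.
\end{align}
Division by $\Gamma$ shows that \eqref{eq:high} persists when $X$ increases or $|\psi|$ decreases. From
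\[
1=\frac{X^4}{4\omega^2}+\lambda X^2\leq\frac{X^4}{72}+\frac{X^2}6
\]
we get $X>2.09$. Moreover, $|\tan\psi|\leq\max\{\frac12,X/Y\}$ and $X/Y\leq\min\{1,X^2/\sqrt{72}\}$. Hence \eqref{eq:high} follows from the table below. In each column, both sides are evaluated at the left end of the range of $X$ and at the stated bound for $|\tan\psi|$.
\[
\begin{array}{l|ccccc}
\text{range of }X&[2.09,2.15]&[2.15,2.25]&[2.25,2.43]&[2.43,2.75]&[2.75,\infty)\\\hline
\text{bound for }|\tan\psi|&0.55&0.6&0.7&0.9&1\\
\text{left side is above}&3.48&3.63&3.84&4.18&5.50\\
\text{right side is below}&3.47&3.57&3.76&4.12&4.72
\end{array}
\]

\emph{Step 2: reduction to a polynomial for $\omega^2\leq18$.} In this range
\[
x\leq6(1-6\delta)\leq6,\qquad\omega^2\geq3x,\qquad\eta:=\lambda^2\omega^2=\tfrac12\lambda x\leq\tfrac12,\qquad h^2=4\omega^2(1+\eta).
\]
We use the entire functions $S(y):=\sinh\sqrt y/\sqrt y$ and $f(y):=yS(y)$, and we put $\mu:=\beta/\omega$. Dividing the claim by $\omega XY/(hD)$, we see from \eqref{eq:abXY} that it is equivalent to
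\[
S(X^2)+S(-Y^2)+\mu Q>2\sqrt{(1+\beta^2)P},
\]
where
\[
Q:=\frac{f(X^2)+f(-Y^2)}2,\qquad P:=\frac{hD}{4\omega^2}=\frac{1+\eta}{2h}\int_{-Y^2}^{X^2}S(y)\,dy .
\]
With $W:=S(X^2)+S(-Y^2)-P-1$, it thus suffices to show that
\begin{align}
\label{eq:low}
W+\mu Q-\mu^2\omega^2>0 .
\end{align}
We expand $W$ and $Q$ about the midpoint $-x$ of $[-Y^2,X^2]=[-x-h,-x+h]$. For $0\le x\leq6$, the power series of $S^{(j)}(-x)$, $j\geq0$, and of $f^{(j)}(-x)$, $j\geq2$, alternate and have terms of nonincreasing modulus. So all these derivatives are nonnegative, and
\begin{gather*}
1-\frac x6+\frac{x^2}{140}\leq S(-x)\leq1-\frac x6+\frac{x^2}{120},\qquad S''(-x)\geq\frac1{60}\Big(1-\frac x{14}\Big),\\
f''(-x)\geq\frac13-\frac x{20}+\frac{x^2}{490},\qquad f^{(4)}(-x)\geq\frac1{210}\Big(1-\frac{5x}{72}\Big).
\end{gather*}
In the expansion of $W+1$, the coefficient of $S^{(2j)}(-x)h^{2j}$ is $\frac2{(2j)!}-\frac{1+\eta}{(2j+1)!}>0$. Keeping two terms, we get
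\begin{align*}
W&\geq(1-\eta)\Big(1-\frac x6+\frac{x^2}{140}\Big)-1+\frac{\omega^2}{90}(5+4\eta-\eta^2)\Big(1-\frac x{14}\Big)\\
&\geq-\eta-\frac x6+\frac{\eta x}6+\frac{x^2}{280}+\frac{\omega^2}{90}\Big(5-\frac{5x}{14}+2\eta\Big)\\
&=\omega^2\Big(\delta-c^2+x\Big[\frac{\lambda^2}6+\frac{23\lambda}{1260}-\frac1{252}\Big]\Big).
\end{align*}
The square bracket is convex in $\lambda$. At $\lambda=\frac16$ it has value $\frac1{270}$ and slope $\frac{31}{420}<\frac{20}{270}$. Hence it is at least $(1-20\delta)/270$.

For $Q$ we keep three terms. Since $h^4\geq16\omega^4(1+2\eta)\geq48\omega^2x(1+x/6)$, the third term $f^{(4)}(-x)h^4/24$ is at least $\omega^2x/105$. Therefore
\begin{align*}
\frac Q{\omega^2}&\geq-2\lambda\Big(1-\frac x6+\frac{x^2}{120}\Big)+(2+\lambda x)\Big(\frac13-\frac x{20}+\frac{x^2}{490}\Big)+\frac x{105}\\
&=2c+x\Big[\frac{2\lambda}3-\frac{19}{210}+x\Big(\frac1{245}-\frac\lambda{15}\Big)+\frac{\lambda x^2}{490}\Big].
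\end{align*}
For fixed $x\in[0,6]$, this square bracket is affine in $\lambda$. At $\lambda=0$ it is at least $-\frac{19}{210}>-\frac1{100}-\frac1{12}$. At $\lambda=\frac16$ it decreases in $x$ and exceeds $-\frac1{100}$ at $x=6$. Hence it is at least $-\frac1{100}-\frac\delta2$. Altogether, the left side of \eqref{eq:low} is at least $\omega^2H(\mu)$, where
\[
H(\mu):=\delta-(\mu-c)^2+x\Big[\frac{1-20\delta}{270}-\mu\Big(\frac1{100}+\frac\delta2\Big)\Big].
\]

\emph{Step 3: positivity of $H$.} By assumption, $\nu$ lies between $\nu_-:=\max\{0,c-\varsigma\}$ and $\nu_+:=c+\varsigma$. So $\mu$ lies between the numbers $\mu_\pm:=\Phi(\nu_\pm\omega)/\omega$, and $\mu_-\leq c$. Since $H$ is concave, it suffices to prove that $H$ is positive at $c$, at $\mu_-$, and at $\mu_+$ whenever $\mu_+>c$.

At $c$ we use $xc\leq(1-6\delta)(1+6\delta)\leq1$ and $c\leq\frac13$, which give
\[
H(c)\geq\delta\big(1-\tfrac49-\tfrac12\big)+x\big(\tfrac1{270}-\tfrac1{300}\big)>0.
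\]

Suppose that $\mu_+>c$. With $\nu_1:=\min\{\nu_+,1/\omega\}$ we have $\mu_+=\nu_1/(1+\nu_1^2\omega^2)$. Either $\nu_1=\nu_+$, or $\nu_1=2\mu_+>\frac13+2\varsigma^2$. In both cases $\nu_1\geq\frac16+\varsigma$, so $\nu_1^2\geq\frac23\varsigma$. It follows that
\[
\delta-(\mu_+-c)^2\geq\varsigma(\nu_1-\mu_+)=\varsigma\mu_+\nu_1^2\omega^2\geq2\delta\mu_+x .
\]
Since $\mu_+/2>\frac1{12}>\frac{20}{270}$, we obtain $H(\mu_+)/x\geq\mu_+(\delta-\frac1{100})+\frac1{270}$. This is positive, because $\delta<\frac1{100}$ implies $\mu_+\leq\nu_+<\frac13$.

Suppose that $\nu_-=0$. Then $\delta\geq c^2$ and $H(\mu_-)=\delta-c^2+\frac{2x}{27}(\frac1{20}-\delta)$, which is positive for $\delta<\frac1{20}$. The function $\delta-c^2$ is positive at $\delta=\frac1{20}$ and has slope at least $\frac13$. For $\delta\geq\frac1{20}$ we have $x\le4.2$ and hence $\frac{2x}{27}<\frac13$, so $H(\mu_-)>0$ in this case too.

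Suppose finally that $\nu_-=\frac16-\varsigma+\varsigma^2>0$. Then $\varsigma<0.212$, $2\lambda>0.243$ and $\nu_-\leq\frac16-\frac34\varsigma$. The last inequality gives
\[
\nu_-^2\big(2\varsigma+\tfrac14\nu_-\big)\leq\max_{y\geq0}\,y^2\big(\tfrac49-\tfrac{29}{12}y\big)<0.00223 .
\]
Together with \eqref{eq:Phi} and $\omega^2=x/(2\lambda)$, this yields
\[
(\mu_--c)^2-\delta=2\varsigma(\nu_--\mu_-)+(\nu_--\mu_-)^2\leq\omega^2\nu_-^3\big(2\varsigma+\tfrac14\nu_-\big)\leq\frac{x\nu_-}{100}.
\]
Moreover, $1-20\delta\geq(1-\frac92\varsigma)(1+\frac92\varsigma)\geq6\nu_-(1+\frac92\varsigma)$. Consequently,
\[
\frac{H(\mu_-)}x\geq\frac{1-20\delta}{270}-\nu_-\Big(\frac1{50}+\frac\delta2\Big)\geq\nu_-\Big(\frac1{450}+\frac\varsigma{10}(1-5\varsigma)\Big)>0.\qedhere
\]
\end{proof}

\section{Peak stability of Kirchhoff interconnections}
\label{sec:network}
We first show that \eqref{eq:crit} is sufficient for peak stability. For $v\notin V_s$ and $e\sim v$ we put
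\[
g_v:=r_v+\sum_{e\sim v}g_e,\qquad p_{v,e}:=\frac{g_e}{g_v},\qquad d_v:=\frac{r_v}{g_v}+\sum_{e\sim v}p_{v,e}a_e,\qquad F_{v,e}(\omega):=\frac{b_e(\i\omega)}{d_v(\i\omega)}.
\]
The functions $d_v^\infty$ and $F_{v,e}^\infty$ are defined in the same way from $a_e^\infty$ and $b_e^\infty$. Note that $d_v$ is a convex combination of $1$ and of functions $a_e$. This is the reason why our constants will not depend on degrees, impedance levels or loads. We write $\|\cdot\|$ for the total variation norm of a measure.

\begin{lemma}
\label{lem:node}
Assume (A1)--(A3) and \eqref{eq:crit}. Then the following holds:
\begin{itemize}
\item[\rm (a)] The functions $1/d_v$, $b_e/d_v$ and $b_e^\infty/d_v^\infty$ are Laplace transforms of real measures $\psi_v$, $\phi_{v,e}$ and $\phi_{v,e}^\infty$ on $[0,\infty)$. Each of these measures, multiplied by $e^{\eps t}$, has norm $O(1)$, and $\phi_{v,e}$ is supported in $[\tau_e,\infty)$.
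\item[\rm (b)] We have $\sum_{e\sim v}p_{v,e}\|\phi^\infty_{v,e}\|\leq\frac56$. The function $F_{v,e}-F^\infty_{v,e}$ and its derivative are $O(1/(1+|\omega|))$.
\item[\rm (c)] There exists $\eps_0>0$, depending only on $\Kc$, such that
\[
\sum_{e\sim v}p_{v,e}|F_{v,e}(\omega)|\leq e^{-\eps_0\min\{1,\omega^2\}}\qquad\text{for all }\omega\in\R.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Since $J_k\neq\emptyset$, we have $\alpha>\sqrt6/2$. Hence $e^{-\alpha+\eps\tau}\leq q:=0.3$ on $\Kc$ for small $\eps$. We expand
\[
a^\infty=2\alpha+4\alpha\sum_{j\geq1}e^{-2j(\tau s+\alpha)},\qquad b^\infty=4\alpha\sum_{j\geq0}e^{-(2j+1)(\tau s+\alpha)}
\]
and work in the convolution algebra of measures with weight $e^{\eps t}$. The constant term of $d^\infty_v$ is $\bar d:=r_v/g_v+\sum_e2\alpha_ep_{v,e}\geq1$, and the rest has norm at most $\bar d\cdot2q^2/(1-q^2)<\bar d$. So $d_v^\infty$ is invertible by a Neumann series. The sum of the norms of the $p_{v,e}b_e^\infty$ is at most $\bar d\cdot2q/(1-q^2)$. Therefore
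\[
\sum_{e\sim v}p_{v,e}\|\phi^\infty_{v,e}\|\leq\frac{2q}{1-3q^2}<\frac56 .
\]
By Lemma~\ref{lem:ab}, the functions $1/d_v-1/d_v^\infty$ and $b_e/d_v-b_e^\infty/d_v^\infty$ are analytic and $O(1/(1+|s|))$ in $\re s\geq-\eps$. By the Paley--Wiener theorem, they are Laplace transforms of functions that are uniformly bounded in $L^2(e^{2\eps t}dt)$, and hence in $L^1(e^{\eps t/2}dt)$. The statement on the support follows from $|b_e/d_v|\lesssim e^{-\tau_e\re s}$, and the bound on the derivative from Cauchy's estimate. This proves (a) and (b).

For (c) we may assume $\omega>0$, and by (b) we need only consider a bounded range $0<\omega\leq\Omega$. Let $\nu$ be a common point of the intervals $J_k$. Their centers are positive, so we can choose $\nu\geq0$. From \eqref{eq:taylor} we find
\[
\re\big(\zeta_\nu(\omega)a(\i\omega)\big)-|b(\i\omega)|=\tfrac12\big(\Delta_k-(\nu-c_k)^2\big)\omega^2+O(\omega^3).
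\]
By Proposition~\ref{prop:dom} and compactness, the left side is at least $\eps\omega^2$ on $\Kc\times(0,\Omega]$. Since $\re\zeta_\nu\geq\frac12$, it follows that
\[
|d_v(\i\omega)|\geq\re\big(\zeta_\nu(\omega)d_v(\i\omega)\big)\geq\sum_{e\sim v}p_{v,e}|b_e(\i\omega)|+\eps\omega^2 .
\]
Division by $|d_v(\i\omega)|\lesssim1$ gives (c).
\end{proof}

The numbers $p_{v,e}$ define a random walk on $\Gc$. It stops at the sources and is killed at $v\notin V_s$ with probability $r_v/g_v$. Fix a starting node $v_0$. A \emph{path} $\pi$ of length $|\pi|=n$ is a sequence of $n$ steps of this walk, so only its last node $v_\pi$ may be a source. We denote by $p_\pi$, $F_\pi$ and $F_\pi^\infty$ the products along $\pi$, and by $\phi_\pi$ the convolution of the measures $\phi_{v,e}$ along $\pi$. Summing over the last step first, we obtain from Lemma~\ref{lem:node}~(c)
\begin{align}
\label{eq:pathsum}
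\sum_{|\pi|=n}p_\pi|F_\pi(\omega)|\leq e^{-\eps_0n\min\{1,\omega^2\}}.
\end{align}
By \eqref{eq:taylor}, we have $F_{v,e}(0)=1$, and the mean delay of a step is
\[
\i F_{v,e}'(0)=\lambda_e+\frac{T_e}6+\sum_{e'\sim v}p_{v,e'}\Big(\frac{T_{e'}}3-\lambda_{e'}\Big).
\]
As $T>6\lambda$ on $\Kc$, this number lies in a fixed interval $[m_-,m_+]\subset(0,\infty)$. Let $m_\pi$ be the sum of the mean delays along $\pi$.

The next lemma shows that $\phi_\pi$ is concentrated near $m_\pi$, up to an error which is exponentially small on average.

\begin{lemma}
\label{lem:path}
Assume (A1)--(A3) and \eqref{eq:crit}. For the paths of length $n\geq1$ there are decompositions $\phi_\pi=h_\pi(t)\,dt+\varrho_\pi$ into measures on $\R$ such that
\[
|h_\pi(t)|\lesssim\frac{\sqrt n}{n+(t-m_\pi)^2},\qquad\sum_{|\pi|=n}p_\pi\|\varrho_\pi\|\lesssim e^{-\eps n}.
\]
\end{lemma}
\begin{proof}
We use that the inverse Fourier transform of a function $F$ has $L^1$-norm at most a constant times $\|F\|_{L^1}+\|F''\|_{L^1}$, and also at most a constant times $\|F\|_{H^1}$.

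By Lemma~\ref{lem:node}~(a), each derivative of $F_{v,e}$ and of $F_{v,e}^\infty$ is uniformly bounded. The function $\log|F_{v,e}|$ is even and vanishes at zero. So near zero, $\log|F_\pi(\omega)|$ is a multiple of $\omega^2$ plus $O(n\omega^4)$. We can therefore fix $\omega_0\in(0,1)$, depending only on $\Kc$, such that $|F_{v,e}|\geq\frac12$ on $[-\omega_0,\omega_0]$ and
\begin{align}
\label{eq:compare}
\log|F_\pi(\omega)|\leq\frac{\omega^2}{\omega_0^2}\log|F_\pi(\omega_0)|+\frac{\eps_0}4n\omega^2\qquad\text{for }|\omega|\leq\omega_0 .
\end{align}
We also fix $\Omega>1$ such that $|F_{v,e}-F_{v,e}^\infty|\leq\frac1{12}$ for $|\omega|\geq\Omega$. Let $1=\chi_0+\chi_1+\chi_2$ be a smooth partition of unity with supports in $|\omega|\leq\omega_0$, in $\omega_0/2\leq|\omega|\leq2\Omega$ and in $|\omega|\geq\Omega$, respectively.

\emph{Low frequencies.} On the support of $\chi_0$ we have $e^{\i m_\pi\omega}F_\pi(\omega)=e^{\varphi(\omega)}$ with $|\varphi'|\lesssim n|\omega|$ and $|\varphi''|\lesssim n$. Call $\pi$ \emph{good} if $\log|F_\pi(\omega_0)|\leq-\eps_0n\omega_0^2/2$. For a good path, \eqref{eq:compare} gives $|e^\varphi|\leq e^{-\eps_0n\omega^2/4}$. Hence
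\[
\|\chi_0e^\varphi\|_{L^1}\lesssim n^{-1/2},\qquad\|(\chi_0e^\varphi)''\|_{L^1}\lesssim n^{1/2}.
\]
So the inverse transform of $\chi_0F_\pi$ satisfies the asserted pointwise bound, and we take it as $h_\pi$.

For the other paths we put $h_\pi:=0$. For them, \eqref{eq:compare} gives
\[
\sup_{|\omega|\leq\omega_0}|F_\pi(\omega)|\leq|F_\pi(\omega_0)|\,e^{3\eps_0n\omega_0^2/4}.
\]
By \eqref{eq:pathsum}, their terms $\chi_0F_\pi$ contribute $O(n^2e^{-\eps_0n\omega_0^2/4})$ to $\sum p_\pi\|\varrho_\pi\|$.

\emph{Intermediate frequencies.} The derivatives of $F_\pi$ up to order two are sums of $O(n^2)$ products, each with at most two differentiated factors. We sum each product over the paths as in \eqref{eq:pathsum}. A differentiated factor contributes $O(1)$, and every other factor contributes at most $e^{-\eps_0\omega_0^2/4}$ on the support of $\chi_1$. So the terms $\chi_1F_\pi$ contribute $O(n^2e^{-\eps_0n\omega_0^2/4})$.

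\emph{High frequencies.} The function $\chi_2$ is the Fourier transform of a finite measure. By Lemma~\ref{lem:node}~(b), the terms $\chi_2F_\pi^\infty$ therefore contribute $O((5/6)^n)$. Now put $A_{v,e}:=\|\phi_{v,e}^\infty\|+\frac1{12}$, and let $A_\pi$ be the product of these numbers along $\pi$. They bound both $|F_{v,e}|$ and $|F_{v,e}^\infty|$ for $|\omega|\geq\Omega$. Writing $F_\pi-F_\pi^\infty$ as a telescoping sum, we see that this difference and its derivative are $O(n^2A_\pi/|\omega|)$ in that range. Thus
\[
\|\chi_2(F_\pi-F_\pi^\infty)\|_{H^1}\lesssim n^2A_\pi .
\]
Since $\sum_{e\sim v}p_{v,e}A_{v,e}\leq\frac{11}{12}$, these terms contribute $O(n^2(11/12)^n)$.
\end{proof}

To describe the decay, suppose that every component of $\Gc$ contains a source or a positive load. Let $\vartheta$ solve $-\vartheta_e''=R_eC_e$ on each line, where the voltage $\vartheta$ and the current $-\vartheta'/R$ satisfy (A2) with $u=0$. We call $\Theta:=\max\vartheta$ the \emph{Elmore delay} of the network. If some component has neither a source nor a load, we put $\Theta:=\infty$.

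\begin{proposition}
\label{prop:suff}
If the compact set $\Kc$ satisfies \eqref{eq:crit}, then there exists $M$ such that all solutions of all networks with (A1)--(A3) satisfy
\begin{align}
\label{eq:iss}
\|z(t)\|_\infty\leq M\big(e^{-t/(M\Theta)}\|z(0)\|_\infty+\|u\|_{L^\infty(0,t)}\big),\qquad t\geq0 .
\end{align}
\end{proposition}
\begin{proof}
Let $I^0_{e,v}$ be the end currents of the line $e$ when it has the given initial state and both of its ends are grounded. For nonzero initial data, $\hat I^0_{e,v}$ has to be added to the right side of \eqref{eq:twoport}. The current law at $v\notin V_s$ then becomes
\[
U_v=\sum_{e\sim v}p_{v,e}\,\phi_{v,e}*U_{v_e}+f_v,\qquad f_v:=-\psi_v*\sum_{e\sim v}p_{v,e}\frac{I^0_{e,v}}{g_e}.
\]
Since $1/g_e=2\alpha_eZ_e$, Lemmas~\ref{lem:line} and~\ref{lem:node}~(a) give $|f_v(t)|\lesssim e^{-\eps t}\|z(0)\|_\infty$. For $v\in V_s$ we put $f_v:=u_v$. All functions are extended by zero to $t<0$. Iteration yields
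\begin{align}
\label{eq:expansion}
U_{v_0}=f_{v_0}+\sum_{|\pi|\geq1}p_\pi\,\phi_\pi*f_{v_\pi}.
\end{align}
This sum is finite on bounded time intervals, because every step has a delay of at least $\min_e\tau_e$.

\emph{Boundedness.} By causality and linearity we may assume that $\|z(0)\|_\infty\leq1$ and that $|u_v|\leq1$ at all times. We insert Lemma~\ref{lem:path} into \eqref{eq:expansion}. The measure $\varrho:=\sum_\pi p_\pi|\varrho_\pi|$ has mass $O(1)$, so the remainders contribute $O(1)$. The paths ending in a source have total probability at most one, and $\|h_\pi\|_{L^1}\lesssim1$. So these paths contribute $O(1)$ as well.

For the remaining terms, let $N\leq\infty$ be the number of steps of the walk, and let $m_n$ be the value of $m_\pi$ for its first $n$ steps. These terms are bounded by a multiple of
\begin{align}
\label{eq:renewal}
\int_0^te^{-\eps(t-t')}\,\mathbb E\,\Sigma(t')\,dt',\qquad\Sigma(t):=\sum_{1\le n\leq N}\frac{\sqrt n}{n+(t-m_n)^2}.
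\end{align}
The increments of $m_n$ lie in $[m_-,m_+]$. For $0\le t\leq1$ this gives $\Sigma(t)\lesssim\sum n^{-3/2}$. For $t\geq1$ we split the sum into three ranges.
\begin{itemize}
\item The terms with $n\leq t/(2m_+)$ are at most $4\sqrt n/t^2$, and they add up to $O(t^{-1/2})$.
\item The terms with $n\geq2t/m_-$ are $O(n^{-3/2})$.
\item For the other terms, $n$ is comparable to $t$. As the $m_n$ are $m_-$-separated, these terms add up to at most a multiple of $\sum_{j\geq0}\sqrt t/(t+j^2)\lesssim1$.
\end{itemize}
Thus $\Sigma\lesssim1$ for every realization of the walk, and $|U_{v_0}|\lesssim1$. Applying Lemma~\ref{lem:line} to each line, we obtain \eqref{eq:peak}.

\emph{Decay.} Let $u=0$ and $\Theta<\infty$. The node values of $\vartheta$ satisfy $\vartheta_v=\sum_{e\sim v}p_{v,e}(\vartheta_{v_e}+T_e/2)$ for $v\notin V_s$. So $\vartheta_{v_0}$ is the expected sum of $T_e/2$ along the walk, and $\mathbb EN\lesssim\Theta$. The values of $\vartheta$ at the midpoints of the lines show that $\Theta\gtrsim1$.

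If $N\leq t/(2m_+)$, then only the first of the three ranges occurs. Markov's inequality therefore gives $\mathbb E\,\Sigma(t)\lesssim t^{-1/2}+\Theta/t$ for $t\ge1$. Furthermore, $\varrho([t,\infty))\to0$ as $t\to\infty$, uniformly over all networks. Indeed, the paths longer than $n_0$ contribute $O(e^{-\eps n_0})$, while for each fixed length both $\phi_\pi$ and $h_\pi$ have uniformly small tails.

From \eqref{eq:expansion} and \eqref{eq:renewal} we now get $|U_v(t)|\lesssim\Theta/t+o(1)$ as $t\to\infty$, with $o(1)$ uniform over all networks and nodes. Lemma~\ref{lem:line} on $[t/2,t]$, together with \eqref{eq:peak}, gives the same bound for $\|z(t)\|_\infty$. Hence the peak norm is halved within a time $O(\Theta)$. Iterating this and using \eqref{eq:peak} and linearity, we arrive at \eqref{eq:iss}.
\end{proof}

\begin{remark}
The time scale in \eqref{eq:iss} is optimal up to a constant factor. For $\Theta<\infty$, $u=0$ and the initial state $U=1$, $I=0$, integration of \eqref{eq:tele} in time gives $\int_0^\infty U\,dt=\vartheta$.
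\end{remark}

We turn to the converse. It includes the borderline case, in which the closed intervals meet but the open ones do not.

\begin{proposition}
\label{prop:nec}
Let $\Kc\subset(0,\infty)^2$ be compact. Then the following holds:
\begin{itemize}
\item[\rm (a)] If \eqref{eq:crit} fails, then there are two lines with types in $\Kc$ such that no constant $M$ satisfies \eqref{eq:peak} on all unloaded trees built from copies of these lines.
\item[\rm (b)] If $\bigcap_{k\in\Kc}\tilde J_k=\emptyset$, then there are $\eps>0$ and arbitrarily large trees of this kind which have a nonzero solution with $u=0$ and
\[
\sup_{t\geq0}\|z(t)\|_\infty\geq|E|^{\eps}\,\|z(0)\|_\infty .
\]
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: two critical types.} We choose $k_1,k_2\in\Kc$ and $p_1,p_2>0$ with $p_1+p_2=1$ such that $\nu:=p_1c_1+p_2c_2$ satisfies
\begin{align}
\label{eq:outside}
(\nu-c_j)^2\geq\Delta_j,\qquad j=1,2,
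\end{align}
with strict inequalities in case (b). If one of the intervals in question is empty, we take that type twice. Otherwise, by compactness, two of the intervals are disjoint, and we take $\nu$ between them.

Put $d:=p_1a_1+p_2a_2$ and $F_j(\omega):=b_j(\i\omega)/d(\i\omega)$. By \eqref{eq:taylor},
\[
\sum_jp_j\log\frac{b_j(s)}{d(s)}=-ms+\frac\sigma2s^2+\kappa s^3+O(s^4)
\]
with a real number $m$ and with
\begin{align*}
\sigma&=\sum_jp_j\big(\Delta_j-(\nu-c_j)^2\big)\leq0,\\
\kappa&=\sum_jp_j\Big[\frac{2\lambda_j^3}3+\frac{T_j^2\lambda_j}{30}-\frac{T_j^3}{405}+\nu\Big(\lambda_j^2-\frac{T_j^2}{45}\Big)-\frac{\nu^3}3+\nu^2(\nu-c_j)\Big].
\end{align*}
The last term in the square bracket has mean zero and was added for convenience.

We claim that $\sigma=0$ implies $\kappa>0$. In this case equality holds in \eqref{eq:outside}. With $y_j:=(\nu-c_j)/T_j$ we then have $\lambda_j=T_j(\frac16-y_j^2)$ and $\nu=T_j(\frac16+y_j+y_j^2)$, and the square bracket becomes
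\[
T_j^3\Big[(1+y_j)\Big(\frac1{180}+y_j^4\Big)+\frac{y_j^3}3\Big].
\]
Both $c_j$ are positive, so $\nu>0$. Together with $y_j^2<\frac16$ this gives $y_j>-0.212$. Since $0.788/180>0.212^3/3$, the claim follows.

\emph{Step 2: the trees.} Fix one line of each of the two types, with conductances $g_1$ and $g_2$. For large $N$, consider the rooted tree of depth $n$ in which every inner node has $N_j:=\lceil Np_j/g_j\rceil$ children attached by copies of line $j$, for $j=1,2$. The leaves are the sources. Each node is labeled by the word $\pi$ in the letters $1,2$ that leads to it from the root. We consider only solutions that depend on the node through this label.

For zero initial data, \eqref{eq:twoport} turns the current law at an inner node into
\begin{align}
\label{eq:tree}
\sum_jN_jg_j\big(a_j\hat U_\pi-b_j\hat U_{\pi j}\big)+g_l\big(a_l\hat U_\pi-b_l\hat U_{\pi'}\big)=0,\qquad\pi=\pi'l,
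\end{align}
where the last term is absent at the root. Divide by $N$ and let $N\to\infty$ with $n$ fixed. By Lemma~\ref{lem:ab}, the system converges uniformly in $\re s\geq0$ to the triangular system $d\hat U_\pi=\sum_jp_jb_j\hat U_{\pi j}$, which has a bounded inverse. So for large $N$, the transfer function from the input $u_\pi$ to the root voltage is bounded and analytic in $\re s\geq0$. On the imaginary axis it converges uniformly to $p_\pi F_\pi$, where $p_\pi$ and $F_\pi$ are now the products over the letters of $\pi$.

\emph{Step 3: proof of (a).} For a bounded continuous function $F$ put
\[
\|F\|_{\Mc}:=\sup\Big\{\frac1{2\pi}\Big|\int_\R F(\omega)\hat\varphi(\omega)\,d\omega\Big|~\Big|~\varphi\in C_c^\infty(\R),\ |\varphi|\leq1\Big\},
\]
where $\hat\varphi$ is the Fourier transform. This number is finite exactly when $F$ is the Fourier transform of a finite measure, and it then equals the norm of that measure.

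Suppose that \eqref{eq:peak} holds on all our trees. We apply it with zero initial data and inputs $u_\pi=\varphi_\pi(\cdot-t_0)$, where the test functions $\varphi_\pi$ are chosen independently and $t_0$ is large. Evaluating the root voltage at $t_0$ and letting $N\to\infty$, we find
\[
\sum_{|\pi|=n}p_\pi\|F_\pi\|_{\Mc}\leq M\qquad\text{for all }n .
\]
By the inequalities of Markov and Chebyshev, there is for each $n$ a word $\pi$ with $\|F_\pi\|_\Mc\leq2M$ in which the letter $j$ occurs $p_jn+O(\sqrt n)$ times. For this word $|F_\pi|\leq2M$, and for small $\omega$ we have
\[
\log F_\pi(\omega)=-\i m_\pi\omega-\frac{n\sigma}2\omega^2-\i n\kappa\omega^3+O\big(\sqrt n\,\omega^2+n\omega^4\big)
\]
with some $m_\pi\in\R$.

If $\sigma<0$, then $|F_\pi(\omega)|\to\infty$ for a fixed small $\omega\neq0$, which is a contradiction. If $\sigma=0$, then the functions $e^{\i m_\pi n^{-1/3}\omega}F_\pi(n^{-1/3}\omega)$ have $\Mc$-norm at most $2M$ and converge pointwise to $e^{-\i\kappa\omega^3}$. By dominated convergence, the limit has finite $\Mc$-norm and is therefore uniformly continuous. This is impossible, since $\kappa>0$.

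\emph{Step 4: proof of (b).} Here $\sigma<0$. By the inequality between the arithmetic and geometric means, $\sum_jp_j|F_j(\omega)|>1$ for small $\omega\neq0$. Hence we can fix $s$ with $\re s>0$ such that
\[
\theta:=\frac{d(s)}{\sum_jp_j|b_j(s)|}\qquad\text{satisfies}\qquad0<|\theta|<1 .
\]
We solve \eqref{eq:tree} at this $s$ on the infinite tree. Starting with the value $1$ at the root, we make the ansatz $\hat U_{\pi j}=\theta_\pi\hat U_\pi\overline{b_j}/|b_j|$. Then \eqref{eq:tree} determines $\theta_\pi$. As long as $|\hat U_{\pi'}/\hat U_\pi|\leq2/|\theta|$, it gives $\theta_\pi\to\theta$ as $N\to\infty$, uniformly in $\pi$. For a fixed large $N$, induction therefore yields $|\theta|/2\leq|\theta_\pi|\leq1$ for all $\pi$.

The node values are thus bounded, and they extend to a solution $e^{st}z_0$ of the network equations with $\|z_0\|_\infty<\infty$. Now restrict $z_0$ to the tree of depth $n$ and put $u=0$ at its leaves. By the finite speed of propagation, the root voltage equals $e^{st}$ for $t<n\min\{\tau_1,\tau_2\}$. Since $|E|\leq(N_1+N_2)^{n+1}$, the claim follows for large $n$.
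\end{proof}

Propositions~\ref{prop:suff} and~\ref{prop:nec} together give the main result.

\begin{theorem}
\label{thm:main}
Let $\Kc\subset(0,\infty)^2$ be compact. For the networks satisfying (A1)--(A3), the following are equivalent:
\begin{itemize}
\item[\rm (a)] $\Kc$ is peak stable;
\item[\rm (b)] the decay estimate \eqref{eq:iss} holds with a constant that depends only on $\Kc$;
\item[\rm (c)] the open intervals $J_k$, $k\in\Kc$, have a common point.
\end{itemize}
\end{theorem}

\begin{remark}
Large degrees are not essential for the converse. In Step~2 of the last proof, all lines with the same label can be merged into one line of the same type and of lower impedance. So Theorem~\ref{thm:main} remains true if only trees of degree at most three are admitted, as long as the impedance levels are unrestricted.
\end{remark}

\section{Application to loss thresholds for transmission lines}
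\label{sec:appl}
We now express the criterion through the ratio $R\ell/Z=\sqrt{T/\lambda}$ of the total resistance of a line to its characteristic impedance.

\subsection*{Sharp thresholds}
The next result needs no upper bound on the lengths of the lines.

\begin{corollary}
\label{cor:threshold}
Let $\rho>0$ and $1\leq\Lambda<\infty$. Consider all networks satisfying (A1), (A2) and
\[
\Big(\frac{R_e\ell_e}{Z_e}\Big)^2\geq\rho\quad\text{for all }e\in E,\qquad\max_{e\in E}\frac{L_e}{R_e}\leq\Lambda\min_{e\in E}\frac{L_e}{R_e}.
\]
Then \eqref{eq:peak} holds for these networks with a constant $M=M(\rho,\Lambda)$ if and only if
\[
\rho>3+\frac{3\sqrt3\,(\Lambda+1)}{\sqrt{\Lambda^2+10\Lambda+1}} .
\]
This threshold equals $6$ for $\Lambda=1$ and increases to $3+3\sqrt3$ as $\Lambda\to\infty$.
\end{corollary}
\begin{proof}
After rescaling time we have $1\leq\lambda_e\leq\Lambda$. Cutting a line into equal pieces at unloaded nodes changes neither the solutions nor the peak norm. So we may assume $\rho\leq T_e/\lambda_e\leq4\rho$. These inequalities define a compact set $\Kc$, to which we apply Theorem~\ref{thm:main}.

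For $\rho\leq6$ some $J_k$ is empty. For $y=T/\lambda>6$ we have
\[
J_k=\big(\lambda\nu_-(y),\lambda\nu_+(y)\big),\qquad\nu_\pm(y):=\frac{y-3}3\pm\sqrt{\frac{y(y-6)}6}.
\]
The square root has derivative greater than $\frac13$, so these intervals increase with $y$. Hence \eqref{eq:crit} is equivalent to $\Lambda\nu_-(\rho)<\nu_+(\rho)$, that is, to
\[
\frac{(\rho-3)^2-9}6>\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^2\frac{(\rho-3)^2}9 .
\]
Solving for $\rho$ gives the claim.
\end{proof}

In particular, take $L_e=C_e=1$ and $R_e=R$ on all edges. Then \eqref{eq:tele} is the first order form of the damped wave equation $U_{tt}+RU_t=U_{\xi\xi}$ on a metric graph. The estimate \eqref{eq:peak} holds uniformly over all finite graphs with edge lengths at least $\ell_0$ if and only if
\[
R\,\ell_0>\sqrt6 .
\]
For the necessity we use Proposition~\ref{prop:nec} with two identical lines of length $\ell_0$.

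For sinusoidal operation we obtain a maximum principle for the node voltages. It has constant one and needs no bound on the spread.

\begin{corollary}
Consider a network satisfying (A1) and (A2) with $V_s\neq\emptyset$, and assume that the closed intervals $\tilde J_k$ of its lines have a common point. This holds, for instance, if $(R_e\ell_e/Z_e)^2\geq3+3\sqrt3$ for all $e$. Then every time-harmonic solution with frequency $\omega>0$ satisfies
\[
\max_{v\in V}|U_v|=\max_{v\in V_s}|u_v| .
\]
\end{corollary}
\begin{proof}
As before, the common point $\nu$ can be chosen nonnegative, and the stated loss condition means that $\nu=0$ is admissible. Proposition~\ref{prop:dom} gives $\sum_{e\sim v}p_{v,e}|F_{v,e}(\omega)|<1$ for every $v\notin V_s$. At these nodes $U_v=\sum_{e\sim v}p_{v,e}F_{v,e}(\omega)U_{v_e}$. So a positive maximum of $|U_v|$ can be attained only at a source.
\end{proof}

\subsection*{An example with two lines}
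Consider the types $k_1=(7,1)$ and $k_2=(70,10)$. Both have $R\ell/Z=\sqrt7$, and they differ only in their time scale. Their intervals are
\[
J_{k_1}=\Big(\tfrac43-\sqrt{\tfrac76},\ \tfrac43+\sqrt{\tfrac76}\Big)\approx(0.25,\,2.41),\qquad J_{k_2}=10\,J_{k_1}\approx(2.53,\,24.13).
\]
Both intervals are nonempty. By Theorem~\ref{thm:main}, the networks built from either type alone therefore satisfy a size-independent peak bound. However, the closed intervals are disjoint. By Proposition~\ref{prop:nec}~(b), there are trees containing both types on which the peak is amplified by a power of the number of lines, although there is no input and the energy never increases. Unlike passivity, peak stability can thus be lost when two admissible families of components are combined.

\end{document}
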